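\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diam}{diam}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\hV}{\widehat{\mathbf{V}}}
\newcommand{\tV}{\widetilde{\mathbf{V}}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cL}{\mathcal{L}}

\title{A short proof of the BDDC eigenvalue bound for divergence free
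virtual element discretizations of the two-dimensional Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Divergence free virtual elements approximate the Stokes equations on polygonal
meshes. Bevilacqua and Scacchi proved, in two dimensions and under two
assumptions on the primal unknowns, that the BDDC preconditioned interface
operator has its eigenvalues on the benign subspace between $1$ and
$C\tilde\beta^{-2}(1+\log(Hk^2/h))^2$, where $\tilde\beta$ is the discrete
inf-sup constant. We derive this theorem from a single lemma, obtained by
applying the continuous Stokes extension first to a subdomain and then to its
elements. Discrete harmonic extensions, virtual element interpolation
estimates and the discrete inf-sup condition are not needed. For shape regular
quasi-uniform meshes and uniformly Lipschitz subdomains, the bound comes out
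without the factor $\tilde\beta^{-2}$. As complements, we verify the two
assumptions for vertex and edge flux constraints by an elementary argument, and
we show that the constant then depends on the degree $k\ge2$ only through the
stability constants of the discrete bilinear form.
\end{abstract}

\section{Introduction}

Balancing domain decomposition by constraints (BDDC) preconditions the interface
system of a nonoverlapping decomposition \cite{TW} in two moves. It solves a
relaxed problem, in which only a few primal unknowns are continuous, and it
averages the result. The method is due to Dohrmann \cite{Do}, and its spectrum
is governed by the energy norm of the average \cite{MDT,BrS,MS}. Li and Widlund
\cite{LW} adapted it to Stokes finite elements with discontinuous pressures,
working on a benign subspace where the indefinite problem becomes positive.

The Virtual Element Method (VEM) \cite{basic} builds conforming spaces on
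polygons out of solutions of local boundary value problems. In the family of
Beir\~ao da Veiga, Lovadina and Vacca \cite{BLV}, these are Stokes problems, and
the discrete velocity is exactly divergence free.

BDDC for scalar VEM was analyzed by Bertoluzza, Pennacchio and Prada \cite{BPP}.
Bevilacqua and Scacchi \cite[Theorem 5.1]{BS} obtained the polylogarithmic
eigenvalue bound for the element of \cite{BLV}. The three-dimensional sequel
\cite{BDZS} relies on the same proof, which passes through six lemmas. The
central one compares the Schur complement with the $H^{1/2}$ seminorm in the
manner of Bramble and Pasciak \cite{BP}. It takes as known the stability of the
discrete harmonic extension and the discrete inf-sup condition on the
subdomains. For virtual elements, such results are proved with
quasi-interpolation operators built on an auxiliary triangulation
\cite{BLV,BPP}.

The purpose of this paper is to prove the theorem without that theory. We extend
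an interface datum to the subdomain by the \emph{continuous} Stokes problem, keep
only the means of the extension on the mesh edges, and fill in each element by
the continuous Stokes problem again. The result is a virtual function by
definition, and it has the required divergence by Gauss' theorem. Hence there is
no divergence to correct and no pressure to estimate. One paragraph of linear
algebra finishes the proof. The only analytic results quoted are the trace
theorem and the solvability of $\dv\bz=f$ on a Lipschitz domain.

The ingredients have precedents. Matching edge fluxes is Fortin's device
\cite{Fo}; it is used in \cite{BLV}, together with local Stokes problems.
Reading vertex values from a selected edge comes from Scott and Zhang \cite{SZ}.
Finite element operators that preserve both boundary values and divergence are
studied in \cite{GS,EST,ET}, and stable liftings are deduced from such operators
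in \cite{EGP}. The algebraic step is that of \cite{LW,BrS,MS}, written with an
adjoint. What we add is the observation that, for this element, an explicit
formula on the mesh edges replaces all the discrete stability results.

Sections \ref{s:cont}--\ref{s:bddc} fix the notation for the problem, its
discretization and the preconditioner. Section \ref{s:theory} contains the whole
proof of the theorem. The next two sections are complements: Section \ref{s:ass}
verifies the assumptions for vertex and edge flux constraints, and Section
\ref{s:k} tracks the polynomial degree. Section \ref{s:end} concludes.

\section{Continuous problem}\label{s:cont}

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz polygonal domain, and let
the viscosity $\nu$ be bounded above and below by positive constants. With
\[
a(\bu,\bv)=\int_\Omega\nu\,\nabla\bu:\nabla\bv,\qquad
b(\bv,q)=\int_\Omega q\dv\bv,
\]
the Stokes problem asks for $(\bu,p)\in[H_0^1(\Omega)]^2\times L_0^2(\Omega)$
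such that
\begin{equation}\label{stokes}
a(\bu,\bv)+b(\bv,p)=(\bff,\bv),\qquad b(\bu,q)=0
\end{equation}
for all $(\bv,q)$ in the same space. Here $L_0^2$ denotes the functions of zero
mean.

We write $|\bu|_{1,D}=\|\nabla\bu\|_{L^2(D)}$. On a finite union $F$ of segments,
the $H^{1/2}$ seminorm is
\[
[\bg]_F^2=\int_F\int_F\frac{|\bg(x)-\bg(y)|^2}{|x-y|^2}.
\]
By the Cauchy--Schwarz inequality, the means of $\bg$ over two such sets satisfy
\begin{equation}\label{means}
|\bar\bg_A-\bar\bg_B|^2\le\frac{\diam(A\cup B)^2}{|A|\,|B|}
\int_A\int_B\frac{|\bg(x)-\bg(y)|^2}{|x-y|^2}.
\end{equation}

We use two classical facts about a bounded Lipschitz polygonal domain $D$, due to
Gagliardo \cite{Ga} and Bogovski\u{\i} \cite{Bo}; see also
\cite[Sections II.4 and III.3]{Galdi}.
\begin{itemize}
\item[\textbf{(F1)}] Every $\bu\in[H^1(D)]^2$ satisfies
$[\bu]_{\partial D}\le C_D|\bu|_{1,D}$. Every $\bg\in[H^{1/2}(\partial D)]^2$ is
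the trace of some $\bu\in[H^1(D)]^2$ with $|\bu|_{1,D}\le C_D[\bg]_{\partial D}$.
\item[\textbf{(F2)}] Every $f\in L_0^2(D)$ is the divergence of some
$\bz\in[H_0^1(D)]^2$ with $|\bz|_{1,D}\le C_D\|f\|_{L^2(D)}$.
\end{itemize}
These inequalities are invariant under dilations. Thus $C_D$ depends only on the
Lipschitz character of $D$ rescaled to unit diameter.

Take the extension $\bu$ of (F1), and subtract the field $\bz$ that (F2) provides
for $\dv\bu$ minus its mean. This gives an extension of $\bg$ with constant
divergence. The \emph{Stokes extension} $\cL_D\bg$ minimizes $|\cdot|_{1,D}$
among all extensions with constant divergence. With a new $C_D$,
\begin{equation}\label{lift}
|\cL_D\bg|_{1,D}\le C_D[\bg]_{\partial D},\qquad
\dv\cL_D\bg=\frac1{|D|}\int_{\partial D}\bg\cdot\bn .
\end{equation}
Its Lagrange condition is $-\Delta\cL_D\bg-\nabla\pi=0$ for some $\pi\in L^2(D)$.

\section{Virtual element discretization}

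Let $\mathcal T_h$ be a mesh of polygons $K$ of diameter $h_K$, and let
$h=\max h_K$. The mesh assumptions are those of \cite{BS}: for a fixed
$\gamma>0$ and every $K$,
\begin{itemize}
\item[\textbf{(A1)}] $K$ is star-shaped with respect to a disc of radius
$\gamma h_K$;
\item[\textbf{(A2)}] distinct vertices of $K$ are at least $\gamma h_K$ apart;
\item[\textbf{(A3)}] $h_K\ge\gamma h$.
\end{itemize}
The rescaled elements are therefore uniformly Lipschitz, and distance along
$\partial K$ is comparable to Euclidean distance. All edges have length
comparable to $h$. The number of vertices of an element and the number of
elements at a vertex are bounded.

Let $\nu$ be constant on each element and let $k\ge2$. Denote by
$\mathbb B_k(\partial K)$ the continuous functions on $\partial K$ that are
polynomials of degree at most $k$ on each edge. Denote by $G_{k-2}(K)^\perp$ the
$L^2$ complement of $\nabla\mathbb P_{k-1}(K)$ in $[\mathbb P_{k-2}(K)]^2$. The
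reduced velocity space $\hV_h^K$ of \cite{BLV} consists of all
$\bv\in[H^1(K)]^2$ such that
\[
\bv|_{\partial K}\in[\mathbb B_k(\partial K)]^2,\qquad
\dv\bv\in\mathbb P_0(K),\qquad
-\nu\Delta\bv-\nabla\pi\in G_{k-2}(K)^\perp
\]
for some $\pi\in L^2(K)$. In particular,
\begin{equation}\label{member}
\cL_K\bg\in\hV_h^K\qquad\text{for all }\bg\in[\mathbb B_k(\partial K)]^2 .
\end{equation}

The discrete problem is \eqref{stokes} with velocities that lie in $\hV_h^K$ on
each element, piecewise constant pressures, and $a$ replaced by
$a_h=\sum_Ka_h^K$. Of the symmetric forms $a_h^K$ we use only the stability
required in the definition of the method \cite[Section 3.2]{BLV}:
\begin{equation}\label{stab}
\alpha_*|\bv|_{1,K}^2\le a_h^K(\bv,\bv)\le\alpha^*|\bv|_{1,K}^2
\qquad\text{for all }\bv\in\hV_h^K .
\end{equation}
The positive constants $\alpha_*$ and $\alpha^*$ are independent of $h$ and $K$,
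and here they include the bounds on $\nu$.

The estimate of \cite{BS} involves the discrete inf-sup constant $\tilde\beta$.
Since $\|\dv\bv\|_{L^2}\le\sqrt2\,|\bv|_1$, we have $\tilde\beta\le\sqrt2$,
whether the constant refers to $\Omega$ or to a subdomain.

\section{Construction of the BDDC preconditioner}\label{s:bddc}

We recall the preconditioner of \cite{LW,BS} in variational form.

\subsection{Domain decomposition}

Let $\Omega$ be partitioned into $N\ge2$ connected subdomains $\Omega_i$, each a
union of elements. Let $H$ be their largest diameter and
$\Gamma=\bigcup_i\partial\Omega_i\setminus\partial\Omega$ the interface. We
express the shape regularity of the partition as follows (see also Remark
\ref{r:beta}).
\begin{itemize}
\item[\textbf{(S)}] Rescaled to unit diameter, the $\Omega_i$ are uniformly
Lipschitz domains.
\end{itemize}
From now on, $c$ and $C$ are positive constants that depend only on $\gamma$ and
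(S), while $C_k$ may also depend on $k$. We abbreviate
\[
\Lambda=1+\log(Hk^2/h).
\]

\subsection{Decomposition of the virtual element spaces}

Let $\bV^{(i)}$ be the space of fields in $[H^1(\Omega_i)]^2$ that lie in
$\hV_h^K$ on each element and vanish on $\partial\Omega\cap\partial\Omega_i$. Let
$\bV_\Gamma^{(i)}$ be the space of their traces on $\partial\Omega_i$, and
$\bV_I^{(i)}\subset\bV^{(i)}$ the subspace with zero trace. We set
$\bV_\Gamma=\prod_i\bV_\Gamma^{(i)}$, with
\[
|\bv|_{1/2,\Gamma}^2=\sum_i[\bv_i]_{\partial\Omega_i}^2,
\]
and denote by $\hV_\Gamma$ the subspace of single valued traces. The discrete
pressure space splits into the spaces $Q_I^{(i)}$ of piecewise constants with
zero mean on $\Omega_i$, and the space $Q_0\subset L_0^2(\Omega)$ of functions
that are constant on each subdomain.

Static condensation associates with $\bw\in\bV_\Gamma^{(i)}$ the pair
$(\bv,p)\in\bV^{(i)}\times Q_I^{(i)}$ such that $\bv=\bw$ on $\partial\Omega_i$
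and
\[
a_h^{(i)}(\bv,\bz)+b^{(i)}(\bz,p)=0\quad\forall\bz\in\bV_I^{(i)},\qquad
b^{(i)}(\bv,q)=0\quad\forall q\in Q_I^{(i)} .
\]
The superscript restricts a form to $\Omega_i$. The Schur complement satisfies
$\bw^TS_\Gamma^{(i)}\bw=a_h^{(i)}(\bv,\bv)+b^{(i)}(\bv,p)=a_h^{(i)}(\bv,\bv)$.
As $\dv\bv$ is piecewise constant, the second equation says that it is constant
on $\Omega_i$. The first is the Lagrange condition for minimizing the energy
under this constraint. Therefore
\begin{equation}\label{schur}
\bw^TS_\Gamma^{(i)}\bw=\min\big\{a_h^{(i)}(\bv,\bv):\ \bv\in\bV^{(i)},\
\bv|_{\partial\Omega_i}=\bw,\ \dv\bv\text{ constant}\big\}.
\end{equation}

For $\bu,\bv\in\bV_\Gamma$ and $q\in Q_0$, put
\[
s(\bu,\bv)=\sum_i\bv_i^TS_\Gamma^{(i)}\bu_i,\qquad
b_0(\bv,q)=\sum_iq|_{\Omega_i}\int_{\partial\Omega_i}\bv_i\cdot\bn .
\]
The interface operator $\hS$ is the matrix, on $\hV_\Gamma\times Q_0$, of the
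form
\begin{equation}\label{form}
\langle(\bu,p),(\bv,q)\rangle_{\hS}=s(\bu,\bv)+b_0(\bv,p)+b_0(\bu,q).
\end{equation}

\subsection{BDDC preconditioner}

After a change of basis if necessary, each interface unknown is declared primal
or dual. Requiring only the primal unknowns to be single valued defines the
partially assembled space
\[
\tV_\Gamma=\hV_\Pi\oplus\bV_\Delta,\qquad
\hV_\Gamma\subset\tV_\Gamma\subset\bV_\Gamma .
\]
As in \cite{BS}, there must be enough primal unknowns for $s$ to be an inner
product on $\tV_\Gamma$. We denote its norm by $\|\cdot\|_s$. The average
$E:\tV_\Gamma\to\hV_\Gamma$ keeps the primal unknowns and replaces each dual
unknown by its arithmetic mean over the subdomains that share it. It is the
identity on $\hV_\Gamma$. With $\widetilde S$ the matrix of the right-hand side
of \eqref{form} on $\tV_\Gamma\times Q_0$, the preconditioner is
\begin{equation}\label{prec}
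M^{-1}=\widetilde R_D^T\widetilde S^{-1}\widetilde R_D,\qquad
\widetilde R_D^T(\bv,q)=(E\bv,q).
\end{equation}

\begin{remark}
The local systems and $\widetilde S$ are nonsingular. Their velocity blocks are
definite. Moreover, if $\bv$ is a normal quadratic bubble on one mesh edge and
vanishes on the others, then $b(\bv,q)$ is a nonzero multiple of the jump of $q$
across that edge. A pressure of zero mean that annihilates all test velocities
is therefore zero.
\end{remark}

\section{Theoretical estimates}\label{s:theory}

All the analysis is contained in the following lemma.

\begin{lemma}\label{l:ext}
Assume {\rm(A1)--(A3)} and {\rm(S)}. For every $i$ and every
$\bw\in\bV_\Gamma^{(i)}$,
\[
c\,\alpha_*[\bw]_{\partial\Omega_i}^2\le\bw^TS_\Gamma^{(i)}\bw
\le C_k\,\alpha^*[\bw]_{\partial\Omega_i}^2 .
\]
\end{lemma}

\begin{proof}
The lower bound is \eqref{stab} and (F1), applied to the minimizer in
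\eqref{schur}. For the upper bound we exhibit a competitor. All elements, edges
and vertices below belong to the mesh of $\Omega_i$, and ``boundary'' refers to
$\partial\Omega_i$.

\emph{Construction.} Let $\bu=\cL_{\Omega_i}\bw$, and let $\bmm_e$ be the mean
of $\bu$ on the edge $e$. At each vertex $x$ select an edge $e_x\ni x$, taking a
boundary edge if $x$ is a boundary vertex. Set $\bg=\bw$ on the boundary and
$\bg(x)=\bmm_{e_x}$ at the interior vertices. On an interior edge $e=[x,y]$,
parametrized by $t\in[0,1]$, let $\bg$ be the quadratic with these end values
and with mean $\bmm_e$:
\begin{equation}\label{quad}
\bg=\bmm_e+(\bg(x)-\bmm_e)(1-t)(1-3t)+(\bg(y)-\bmm_e)\,t(3t-2).
\end{equation}
Put $\bv=\cL_K\bg$ on each element. By \eqref{member}, $\bv\in\bV^{(i)}$, and its
trace is $\bw$. The fields $\bv$ and $\bu$ have the same mean on every edge,
hence the same flux through every $\partial K$. So $\dv\bv=\dv\bu$ is one
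constant on all of $\Omega_i$, and $\bv$ is admissible in \eqref{schur}.

\emph{Estimate.} Let $\mu_x=\sum_{K\ni x}|\bu|_{1,K}$, the sum being over the
elements with vertex $x$. By \eqref{means} and (F1), the means on two edges of
one element $K$ differ by at most $C|\bu|_{1,K}$. Going around $x$, we obtain
\begin{equation}\label{fan}
|\bmm_e-\bmm_{e_x}|\le C\mu_x\qquad\text{for every edge }e\ni x .
\end{equation}
On a boundary edge $e\subset\partial K$, the trace $\bu=\bw$ is a polynomial. By
scaling and the equivalence of norms on $\mathbb P_k/\mathbb P_0$, its tangential
derivative satisfies
\begin{equation}\label{inv}
|e|\max_e|\bw'|\le C_k[\bw]_e\le C_k|\bu|_{1,K}.
\end{equation}
Hence $|\bg(x)-\bmm_{e_x}|\le C_k\mu_x$ at every vertex, and \eqref{fan} gives
$|\bg(x)-\bmm_e|\le C_k\mu_x$ for all $e\ni x$. It follows that
$|\bg'|\le C_kh^{-1}(\mu_x+\mu_y)$ on every edge $[x,y]$, by \eqref{quad} in the
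interior and by \eqref{inv} on the boundary. Since $[\bg]_{\partial K}$ is at
most $|\partial K|$ times the Lipschitz constant of $\bg$ on $\partial K$,
\begin{equation}\label{local}
[\bg]_{\partial K}\le C_k\sum_{x\text{ vertex of }K}\mu_x .
\end{equation}
We now use \eqref{lift} on the elements and then on the subdomain:
\[
|\bv|_{1,\Omega_i}^2\le C\sum_K[\bg]_{\partial K}^2\le C_k\sum_x\mu_x^2
\le C_k|\bu|_{1,\Omega_i}^2\le C_k[\bw]_{\partial\Omega_i}^2 .
\]
Together with \eqref{stab}, this is the upper bound.
\end{proof}

The next definition and the two assumptions are those of \cite{LW,BS}.

\begin{definition}
Let $\tV_{\Gamma,B}=\{\bv\in\tV_\Gamma:\ b_0(\bv,q)=0\ \forall q\in Q_0\}$ and
$\hV_{\Gamma,B}=\tV_{\Gamma,B}\cap\hV_\Gamma$. The \emph{benign space} is
$\hV_{\Gamma,B}\times Q_0$.
\end{definition}

On the benign space the form \eqref{form} equals $s(\bu,\bv)$ and does not see
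the pressure. As in \cite{BS}, definiteness with respect to it refers to vectors
with nonzero velocity.

\begin{ass}\label{a1}
For all $\bv\in\bV_\Delta$ and all $i$,
$\int_{\partial\Omega_i}\bv_i\cdot\bn=\int_{\partial\Omega_i}(E\bv)_i\cdot\bn=0$.
\end{ass}

\begin{ass}\label{a2}
For some $C_E$ independent of $H$, $h$ and $N$, and for all $\bv\in\tV_\Gamma$,
\[
|E\bv|_{1/2,\Gamma}\le C_E\,\Lambda\,|\bv|_{1/2,\Gamma}.
\]
\end{ass}

\begin{theorem}\label{t:main}
Assume {\rm(A1)--(A3)}, {\rm(S)} and Assumptions \ref{a1} and \ref{a2}. Then
$M^{-1}\hS$ maps the benign space into itself, and there it is symmetric and
positive definite for $\langle\cdot,\cdot\rangle_{\hS}$. Its extreme eigenvalues
on this space satisfy
\begin{equation}\label{bound}
\lambda_{\min}=1,\qquad
\lambda_{\max}\le C_k\,C_E^2\,\frac{\alpha^*}{\alpha_*}
\Big(1+\log\frac{Hk^2}{h}\Big)^2 .
\end{equation}
In particular, since $\tilde\beta\le\sqrt2$, we have
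$\lambda_{\max}\le C'\tilde\beta^{-2}(1+\log(Hk^2/h))^2$ with $C'$ independent
of $H$, $h$ and $N$.
\end{theorem}

\begin{proof}
Since $E$ fixes the primal component, Assumption \ref{a1} gives
$b_0(E\bv,q)=b_0(\bv,q)$ for all $\bv\in\tV_\Gamma$ and $q\in Q_0$. Thus $E$
restricts to a map $P:\tV_{\Gamma,B}\to\hV_{\Gamma,B}$. Let $P^*$ be its adjoint
with respect to $s$.

Let $(\bu,p)$ be benign. By \eqref{prec} and the identity above,
$M^{-1}\hS(\bu,p)=(E\bz,r)$, where $(\bz,r)\in\tV_\Gamma\times Q_0$ solves
\[
s(\bz,\bv)+b_0(\bv,r-p)=s(\bu,E\bv),\qquad b_0(\bz,q)=0
\qquad\forall(\bv,q)\in\tV_\Gamma\times Q_0 .
\]
If $\bu=0$, the solution is $(0,p)$, so $1$ is an eigenvalue. In general
$\bz\in\tV_{\Gamma,B}$, and testing with $\bv\in\tV_{\Gamma,B}$ gives
$\bz=P^*\bu$. Hence
\[
M^{-1}\hS(\bu,p)=(PP^*\bu,r).
\]
This proves invariance and symmetry, and it shows that every other eigenvalue is
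an eigenvalue of $PP^*$. Because $P\bu=\bu$, we have
$\|\bu\|_s^2=s(P^*\bu,\bu)\le\|P^*\bu\|_s\|\bu\|_s$, and so
\[
\|\bu\|_s^2\le\|P^*\bu\|_s^2=s(PP^*\bu,\bu)\le\|P\|_s^2\,\|\bu\|_s^2 .
\]
Finally, $\|P\|_s^2\le C_kC_E^2(\alpha^*/\alpha_*)\Lambda^2$ by Lemma
\ref{l:ext} and Assumption \ref{a2}.
\end{proof}

\begin{remark}\label{r:beta}
The uniformity in (S) has served only to control the constants of (F1) and (F2)
on the subdomains. The proof in \cite{BS} uses instead the trace and extension
bounds and the discrete inf-sup condition on each $\Omega_i$. Our argument also
works from these hypotheses. Run the construction of Lemma \ref{l:ext} with the
extension $\bu$ of (F1). Then subtract from $\bv$ a field $\bz\in\bV_I^{(i)}$
whose divergence is $\dv\bv$ minus its mean, with
$|\bz|_{1,\Omega_i}\le\tilde\beta^{-1}\|\dv\bv\|_{L^2(\Omega_i)}$. This gives
\eqref{bound} with the factor $\tilde\beta^{-2}$, and the remaining constant
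depends on the Lipschitz subdomains only through (F1).
\end{remark}

\section{Satisfying the Assumptions}\label{s:ass}

The \emph{subdomain vertices} are the points of $\Gamma$ shared by at least three
subdomains. We add one mesh vertex on each component of $\Gamma$ that is a
closed curve without such points. Together with $\partial\Omega$, these points
cut $\Gamma$ into arcs $F$, the \emph{subdomain edges}, each shared by two
subdomains.

For primal vertices, \cite{BS} takes Assumption \ref{a2} from \cite{BPP}, where
the proof uses interpolation of Sobolev spaces and norm equivalences on
Gauss--Lobatto grids. The underlying estimate goes back to \cite{BPS,BCMP}. We
obtain it from the classical chaining of dyadic means and from Markov's
inequality, $\max_e|p'|\le2k^2|e|^{-1}\max_e|p|$ for $p\in\mathbb P_k(e)$.

\begin{lemma}\label{l:edge}
Let $f$ be continuous on a subdomain edge $F$, polynomial of degree at most $k$
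on each mesh edge, and zero at the ends of $F$. Let $d(x)$ be the distance along
$F$ from $x$ to the nearer end. Then
\[
\int_F\frac{|f|^2}{d}\le C\Lambda^2[f]_F^2 .
\]
\end{lemma}

\begin{proof}
We may take $f$ scalar. Let $\omega=\max f-\min f$, so that $|f|\le\omega$.
Markov's inequality gives $|f'|\le\omega/\delta$ with $\delta=ch/k^2$. Thus
$|f|\le\omega\min(1,d/\delta)$. Since $|F|\le CH$, the integral is at most
$C\Lambda\omega^2$.

To bound $\omega$, fix $x\in F$ and halve $F$ repeatedly by arc length, getting
arcs $F=I_0\supset\dots\supset I_n\ni x$. Stop as soon as $|I_n|\le\delta/4$.
Then $n\le C\Lambda$ and $|f(x)-\bar f_{I_n}|\le\omega/4$. With
$J_j=I_{j-1}\setminus I_j$, inequality \eqref{means} gives
\[
|\bar f_{I_j}-\bar f_{I_{j-1}}|^2=\tfrac14|\bar f_{I_j}-\bar f_{J_j}|^2
\le\int_{I_j}\int_{J_j}\frac{|f(y)-f(z)|^2}{|y-z|^2}.
\]
The sets $I_j\times J_j$ are disjoint, so the Cauchy--Schwarz inequality yields
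$|f(x)-\bar f_F|\le\omega/4+\sqrt n\,[f]_F$. Taking $x$ at a maximum and at a
minimum of $f$, we find $\omega\le4\sqrt n\,[f]_F$.
\end{proof}

\begin{proposition}\label{p:ass}
Assume {\rm(A1)--(A3)} and {\rm(S)}. Let the primal unknowns be the velocities at
the subdomain vertices, the fluxes $\int_F\bv\cdot\bn$ through the subdomain
edges, and possibly further moments on these edges. Then $s$ is definite on
$\tV_\Gamma$, and Assumptions \ref{a1} and \ref{a2} hold with $C_E\le C$.
\end{proposition}

\begin{proof}
If $s(\bv,\bv)=0$, each $\bv_i$ is constant. Neighbors agree at the ends of
their common edges and $\bv$ vanishes on $\partial\Omega$, so $\bv=0$.

On an edge $F$ shared by $\Omega_i$ and $\Omega_j$ we have
$E\bv=\frac12(\bv_i+\bv_j)$. If $\bv\in\bV_\Delta$, both $\bv_i$ and $\bv_j$ have
zero flux through $F$. This gives Assumption \ref{a1}.

For $\bv\in\tV_\Gamma$, let $\bff=\bv_i-(E\bv)_i$. It vanishes on
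$\partial\Omega$ and at the subdomain vertices, and it equals
$\frac12(\bv_i-\bv_j)$ on $F$. By (S), a point $x\in F$ is at distance at least
$c\,d(x)$ from $\partial\Omega_i\setminus F$, and a disc of radius $\rho$
contains a length at most $C\rho$ of $\partial\Omega_i$. Therefore
$\int_{\partial\Omega_i\setminus F}|x-y|^{-2}\,dy\le C/d(x)$. For pairs of points
not on the same subdomain edge we use
$|\bff(x)-\bff(y)|^2\le2|\bff(x)|^2+2|\bff(y)|^2$. Lemma \ref{l:edge} then gives
\[
[\bff]_{\partial\Omega_i}^2
\le\sum_{F\subset\partial\Omega_i}\Big([\bff]_F^2+C\int_F\frac{|\bff|^2}{d}\Big)
\le C\Lambda^2\sum_{F\subset\partial\Omega_i}\big([\bv_i]_F^2+[\bv_j]_F^2\big).
\]
Summing over $i$, we get $|\bv-E\bv|_{1/2,\Gamma}\le C\Lambda|\bv|_{1/2,\Gamma}$,
and Assumption \ref{a2} follows.
\end{proof}

\section{Dependence on the polynomial degree}\label{s:k}

The theorem of \cite{BS} does not assert that its constant is independent of
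$k$, so this section is not needed for it. In Lemma \ref{l:ext} the degree
entered only through \eqref{inv}. That step can be avoided with the running
average that underlies the polynomial extension theorems of \cite{BSu,BCMP}.

\begin{proposition}\label{p:k}
In Lemma \ref{l:ext} and Theorem \ref{t:main}, $C_k$ can be chosen independent of
$k$. In particular, for the primal spaces of Proposition \ref{p:ass},
$\lambda_{\max}\le C(\alpha^*/\alpha_*)\Lambda^2$.
\end{proposition}

\begin{proof}
Keep $\bu$, $\bmm_e$ and $e_x$ from the proof of Lemma \ref{l:ext}. At a boundary
vertex $x$, add to $\mu_x$ the term $[\bw]_{e\cup e'}$, where $e$ and $e'$ are
the two boundary edges at $x$. We still have
$\sum_x\mu_x^2\le C[\bw]_{\partial\Omega_i}^2$. It suffices to change $\bg$ on
the interior edges, keeping its vertex values, its means and the degree bound
$k$, so that \eqref{local} holds with $C$ in place of $C_k$. For an edge
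$e\ni x$, we write $\bg_e(t)$ for $\bg$ in the affine parameter $t\in[0,1]$
starting at $x$. Note that $[\bg_e]_{(0,1)}=[\bg]_e$.

Set $\psi_x=0$ at an interior vertex. At a boundary vertex set
\[
\psi_x(t)=\int_0^1\bff(\tau t)\,d\tau=\frac1t\int_0^t\bff,
\qquad\bff=\bw_{e_x}-\bmm_{e_x}.
\]
This is a polynomial of degree at most $k$, with
$\psi_x(0)=\bw(x)-\bmm_{e_x}$ and $\psi_x(1)=0$. As $\bff$ has zero mean,
$\|\bff\|_{L^2(0,1)}\le[\bff]_{(0,1)}\le\mu_x$. The function
$\bff(\tau\,\cdot)$ has seminorm at most $\mu_x$ and $L^2$ norm at most
$\tau^{-1/2}\mu_x$. Minkowski's inequality then gives
$[\psi_x]_{(0,1)}\le\mu_x$ and $\|\psi_x\|_{L^2(0,1)}\le2\mu_x$. For
$t\ge\frac12$ we also have
$|\psi_x(t)|=t^{-1}|\int_t^1\bff|\le2\mu_x\sqrt{1-t}$. Hence
\begin{equation}\label{psi}
[\psi_x]_{(0,1)}^2+\int_0^1\frac{|\psi_x(t)|^2}{1-t}\,dt\le C\mu_x^2 .
\end{equation}

On an interior edge $e=[x,y]$ define
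\[
\bg_e(t)=\psi_x(t)+\psi_y(1-t)+\chi(t).
\]
Here $\chi$ is the quadratic with end values $\bmm_{e_x}$ and $\bmm_{e_y}$ for
which $\bg_e$ has mean $\bmm_e$. The vertex values of $\bg$ are unchanged.
Writing $\chi$ as in \eqref{quad}, and using \eqref{fan} and \eqref{psi}, we get
$|\chi'|\le C(\mu_x+\mu_y)$. We claim that, on every edge $e=[x,y]$,
\begin{equation}\label{germ}
[\bg]_e^2+\int_0^1|\bg_e(t)-\bmm_{e_x}-\psi_x(t)|^2\,\frac{dt}t
\le C(\mu_x+\mu_y)^2 .
\end{equation}
On an interior edge, the function under the modulus is
$\psi_y(1-t)+\chi(t)-\chi(0)$, and \eqref{psi} applies. On a boundary edge,
$[\bg]_e\le\mu_x$, and Jensen's inequality bounds the integral by
\[
\int_0^1\int_0^t\frac{|\bw_e(t)-\bw_{e_x}(\tau)|^2}{t^2}\,d\tau\,dt
\le C[\bw]_{e\cup e_x}^2\le C\mu_x^2,
\]
because the two points involved are at most $2ht$ apart.

Now split $[\bg]_{\partial K}^2$ into the contributions of the pairs of edges
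$e,e'$ of $K$. For $e=e'$ use \eqref{germ}. Disjoint edges are at least $ch$
apart, so they contribute at most
$C([\bg]_e^2+[\bg]_{e'}^2+|\bmm_e-\bmm_{e'}|^2)$, and
$|\bmm_e-\bmm_{e'}|\le C|\bu|_{1,K}$. If $e\ne e'$ meet at $x$, the points with
parameters $t$ and $\tau$ are at least $ch(t+\tau)$ apart. The contribution is
then at most $C$ times
\[
\int_0^1\int_0^1\frac{|\bg_e(t)-\bg_{e'}(\tau)|^2}{(t+\tau)^2}\,d\tau\,dt
\le2\int_0^1|\bg_e(t)-\bg_{e'}(t)|^2\,\frac{dt}t+2[\bg]_{e'}^2,
\]
which is controlled by \eqref{germ} for $e$ and $e'$. This proves \eqref{local}
with a constant independent of $k$.
\end{proof}

\section{Conclusions}\label{s:end}

On shape regular quasi-uniform meshes with uniformly Lipschitz subdomains, the
eigenvalue bound of \cite{BS} follows from the continuous Stokes extension, used
at two scales, and from the identification of the preconditioned velocity
operator with $PP^*$. With vertex and edge flux constraints, the constant depends
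only on the shape regularity and on $\alpha^*/\alpha_*$. That ratio contains the
viscosity contrast and, for a given stabilization, may grow with $k$. We make no
claim about it, nor about three dimensions.

\end{document}
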